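# Optimal Black-box Gradient Estimation with Priors of Unknown Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a gradient can be estimated from $q$ queries when priors such as surrogate gradients or subspaces are available. Cheng et al. (2019) computed the loss of one family of estimators and tuned it using the quality of the prior. We optimize the same loss over all randomized, adaptive and nonlinear estimators. When the second moment of the gradient direction is known, we find the exact optimum. When there are $k$ orthogonal priors of unknown quality, we give an adaptive estimator that attains, at every gradient, a fraction $1/(1+O(\sqrt{k/q}))$ of the loss reduction of the best query allocation. This holds from $q$ of order $\log k$ upwards, so the priors may far outnumber the queries. For $q\ge 4k$, the fraction $1-2\sqrt{k/q}$ is attainable. A matching lower bound shows that the order $\sqrt{k/q}$ is optimal, whereas a fixed sampling covariance or a fixed projection can guarantee only $1/k$.

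## 1 Introduction

A query-based attack on a classifier spends most of its queries on estimating gradients. In high dimension a few queries reveal little, so attacks rely on priors. Common choices are the gradient of a surrogate model [1] and a subspace of low-resolution images [2].

Cheng, Dong, Pang, Su and Zhu [1] posed the problem of minimizing a scale-free loss over all gradient estimators. Their main theorem evaluates this loss for an average over i.i.d. directions with covariance $\mathbf C$. They then tune $\mathbf C$, using extra queries to measure the quality of the prior. Later work replaced the average by a projection [3, 4]. Two questions remain. What is the optimum over all estimators? And how much of it is lost when the same budget must also reveal which priors are good?

We answer both. Call the reduction in loss the *gain*.

- **Known quality.** For every $\mathbf C$ we improve the loss of [1] at all gradients simultaneously (Theorem 1). We also determine the exact minimax gain over all estimators (Theorem 2).
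- **Unknown quality.** Our main result is an **adaptive projection estimator** that comes within a factor $1+O(\sqrt{k/q})$ of the best allocation among $k$ orthogonal priors, with every query counted (Theorem 3). A version holds for any $k$ covariances, with no orthogonality assumption (Theorem 4).
- **Optimality.** No estimator improves the order $\sqrt{k/q}$, and non-adaptive estimators fall short by an unbounded factor (Theorem 5).

## 2 Background

This section fixes the query model and describes the closest earlier results.

### 2.1 Adversarial setup

An attack increases a loss $f$ near an input $x\in\mathbb R^D$ by following an estimate of $g=\nabla f(x)\ne0$. A query in direction $u$ returns
$$\lim_{\sigma\to0}\frac{f(x+\sigma u)-f(x)}{\sigma}=u^\top g .$$
This is the limit analyzed in [1] and the oracle used in [4]. Our lower bounds hold for linear $f$, so they also cover $q$ function values at arbitrary points in addition to $f(x)$. Norms are Euclidean, $\bar g=g/\|g\|$, and $1\le q\le D$.

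### 2.2 Random gradient-free estimators

The loss of an estimator $\hat g$ is defined in [1] as
$$L(\hat g)=\min_{b\ge0}\mathbb E\|g-b\hat g\|^2. \tag{1}$$
The random gradient-free (RGF) estimator is $\frac1q\sum_i(u_i^\top g)u_i$, for i.i.d. unit vectors with $\mathbb E[u_iu_i^\top]=\mathbf C$. Theorem 1 of [1] states that its loss is $\|g\|^2-G_{\mathbf C}(g)$, where
$$G_{\mathbf C}(g)=\frac{(g^\top\mathbf Cg)^2}{(1-\frac1q)\,g^\top\mathbf C^2g+\frac1q\,g^\top\mathbf Cg} \tag{2}$$
and $0/0=0$. The P-RGF method of [1] gives weight $\lambda$ in $\mathbf C$ to a unit surrogate gradient $v$, and chooses $\lambda$ from an estimate of $\alpha=v^\top\bar g$. The journal version [5] also treats several surrogates.

Meier et al. [3] and Cheng, Wu and Zhu [4] instead output the projection of $g$ onto the span of the queries. Their estimator, called PRGF, queries $v$ and $q-1$ random directions. Its expected squared cosine with $g$ is $\alpha^2+\frac{q-1}{D-1}(1-\alpha^2)$. Their optimality statement concerns the output for given directions, and does not cover the choice of directions. Li et al. [6] optimize the law of an unbiased low-rank estimator for a known second moment, using unequal-probability sampling.

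### 2.3 Estimators based on both priors and adaptive queries

ASEBO [7] spends extra queries to learn how to mix a subspace with its complement, and has a regret bound for the resulting variance. AdaLeZO [8] selects network layers with a bandit. Ryabchenko, Qian and Mou [9] adapt to the quality of a hint subspace, querying a full basis of it. To our knowledge, the optimal cost of unknown quality has not been determined, either for $q\ge k$ or for $q<k$.

Several of our tools are borrowed.

- Theorem 1 uses systematic sampling [10].
- That adaptivity does not help under a Gaussian prior is classical for the ordinary squared error [11]. The loss (1) needs a further argument, because $b$ depends on $g$ and an unqueried direction can earn gain. For this we average over scales, as in the Hunt–Stein method.
- Proposition 1 uses a density comparison of the kind in [12].
- For $q\ge k$, our rate is the analogue of minimax bandit regret [13, 14], and the lower bound follows the change of measure in [13]. A bonus inversely proportional to the number of pulls appears in [15].
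- For $q<k$, we use bisection as in adaptive sensing [16, 17] and halving as in median elimination [18].

## 3 Methodology

We begin with the class of estimators. We then treat priors of known quality, priors of unknown quality, and finally priors that are not orthogonal.

### 3.1 Gradient estimation framework

Let $\mathcal G_q$ be the set of all measurable randomized algorithms that make at most $q$ queries and return a square-integrable $\hat g$. Each direction may depend on earlier responses, and the output may be any function of the responses. Minimizing over $b$ in (1) gives the gain
$$G(\hat g;g):=\|g\|^2-L(\hat g)=\frac{(g^\top\mathbb E\hat g)_+^2}{\mathbb E\|\hat g\|^2}.$$
Put $w=\hat g/\|\hat g\|$, with $w=0$ if $\hat g=0$. By Cauchy–Schwarz,
$$G(\hat g;g)\le\mathbb E(w^\top g)^2. \tag{3}$$
A *projection estimator* returns $\hat g=\mathbf\Pi g$ for a random orthogonal projector $\mathbf\Pi$, which may depend on $g$. Then $g^\top\hat g=\|\hat g\|^2$, so
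$$G(\hat g;g)=\mathbb E\|\mathbf\Pi g\|^2=\mathbb E(w^\top g)^2. \tag{4}$$
Our algorithms are projection estimators, and our bounds on general estimators go through (3). These results therefore also hold for the squared-cosine criterion of [3, 4].

### 3.2 Priors of known quality

Let $\mathcal M_q$ be the set of symmetric matrices with $\mathbf 0\preceq\mathbf M\preceq\mathbf I$ and $\operatorname{Tr}\mathbf M\le q$.

**Theorem 1.** (Proof in Appendix A.1)

*(a) For each $\mathbf M\in\mathcal M_q$, a non-adaptive projection estimator in $\mathcal G_q$ has gain $g^\top\mathbf Mg$ at every $g$.*

*(b) For each covariance $\mathbf C$ in (2), the matrix $\mathbf M_{\mathbf C}=q\mathbf C(\mathbf I+(q-1)\mathbf C)^{-1}$ lies in $\mathcal M_q$, and $G_{\mathbf C}(g)\le g^\top\mathbf M_{\mathbf C}\,g$. If $q\ge2$, then $\operatorname{Tr}\mathbf M_{\mathbf C}<q$, and some estimator in $\mathcal G_q$ satisfies, at every $g$,*
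$$L(\hat g)\le\frac{D-q}{D-\operatorname{Tr}\mathbf M_{\mathbf C}}\big(\|g\|^2-G_{\mathbf C}(g)\big).$$

**Remark.** For P-RGF, $\operatorname{Tr}\mathbf M_{\mathbf C}\le1+(1-\lambda)q$. Thus $26$ queries match P-RGF with $q=50$ and $\lambda=0.5$.

The estimators in part (a) are optimal in all of $\mathcal G_q$. Write $\Lambda_q(\mathbf\Sigma)$ for the sum of the $q$ largest eigenvalues of $\mathbf\Sigma$.

**Theorem 2.** (Proof in Appendix A.2) *Let $\mathbf\Sigma\succeq\mathbf 0$ have trace one, and let $\nu$ range over the laws of $g$ with $\mathbb E_\nu[\bar g\bar g^\top]=\mathbf\Sigma$. Then*
$$\max_{\hat g\in\mathcal G_q}\ \inf_\nu\ \mathbb E_\nu\frac{G(\hat g;g)}{\|g\|^2}=\Lambda_q(\mathbf\Sigma).$$
*For $\mathbf M\succeq\mathbf 0$, a gain of at least $g^\top\mathbf Mg$ at every $g$ is achievable if and only if $\mathbf M\in\mathcal M_q$.*

Now describe the priors by an orthogonal decomposition $\mathbb R^D=V_1\oplus\dots\oplus V_k$ into $k\ge2$ *blocks*, with projectors $\mathbf P_j$ and dimensions $d_j\ge1$. A surrogate gradient is a block of dimension one. Define
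$$s_j=\frac{\|\mathbf P_jg\|^2}{d_j},\qquad \Phi_q(g)=\max\Big\{\sum_jq_js_j:\ 0\le q_j\le d_j,\ \sum_jq_j\le q\Big\}. \tag{5}$$
An oracle that knows the $s_j$ gains $\Phi_q(g)$ by querying $q_j$ random orthonormal directions in each $V_j$. Scaling an allocation shows that $\Phi_p\ge(p/q)\Phi_q$ for $p\le q$.

If $\mathbf C$ is scalar on each block, then so is $\mathbf M_{\mathbf C}$. Theorem 1 therefore gives
$$\Phi_q(g)\ \ge\ G_{\mathbf C}(g)\quad\text{for every covariance }\mathbf C=\textstyle\sum_jc_j\mathbf P_j, \tag{6}$$
even when $\mathbf C$ is tuned with full knowledge of $g$.

Also $\Phi_q(g)=\Lambda_q(\sum_js_j\mathbf P_j)$. So by Theorem 2, the allocation (5) is exactly minimax when the average qualities $\mathbb E\|\mathbf P_j\bar g\|^2$ are known. It remains nearly optimal when the qualities of the individual gradient are known and each block is either very small or very large.

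**Proposition 1.** (Proof in Appendix A.3) *Call a block large if $d_j>q+3$, and let $d_0$ be the total dimension of the other blocks. Fix $g_0$ and any estimator in $\mathcal G_q$, which may depend on $g_0$. There is a $g$, with the same $s_j$ as $g_0$ and the same component outside the large blocks, such that*
$$G(\hat g;g)\le\kappa\,\Phi_{q+d_0+1}(g),\qquad\kappa=\prod_{j\text{ large}}\Big(1-\frac{q+3}{d_j}\Big)^{-1/2}.$$

### 3.3 Priors of unknown quality

We now compete with $\Phi_q(g)$ without knowing the $s_j$. When queries outnumber blocks, each query can both measure a block and contribute to the estimate.

> **Algorithm 1** Adaptive projection
>
> **Input:** orthogonal blocks $V_1,\dots,V_k$; budget $q\ge4k$. **Output:** an estimate of $g$.
>
> 1. Set $r=\sqrt{q/k}$, $\hat g=0$, and $N_j=R_j=0$ for all $j$. Draw a uniformly random ordered orthonormal basis of each block.
> 2. Repeat $q$ times, stopping early if every block is exhausted:
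>    - Give block $j$ the index $R_j/(N_j-r)$ if $N_j>r$, and $+\infty$ otherwise.
>    - Among blocks with $N_j<d_j$, choose one of largest index. Query its next basis vector $u$, obtaining $y$.
>    - Update $\hat g\leftarrow\hat g+yu$, $R_j\leftarrow R_j+y^2$ and $N_j\leftarrow N_j+1$.
> 3. Return $\hat g$.

When blocks outnumber queries, most blocks cannot be probed even once, so we pool them. For a tuple $J$ of indices, a *pooled query* uses the direction $\sum_{j\in J}d_j^{-1/2}\mathbf P_j\xi_j$, with a fresh standard Gaussian vector for each entry of $J$. The response has law $\mathcal N(0,S_J)$, where $S_J=\sum_{j\in J}s_j$ is the *mass* of $J$.

To *descend* in a tuple of length $2^\ell$, split it in half and make two pooled queries on each half. Keep the half with the larger sum of squared responses, and repeat until one index remains. This costs $4\ell$ queries.

> **Algorithm 2** Shortlisting by pooled queries
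>
> **Input:** pooled queries; $q$ with $1600\log_2k\le q\le16k$. **Output:** a set $\mathcal L$ of indices.
>
> 1. Let $B$ be the largest power of two not exceeding $q/1600$. Set $\ell=\lfloor\frac12\log_2(k/B)\rfloor$ and $n=2^\ell$. Let $m$ be the largest power of two not exceeding $B/\ell$. A *pool* is a tuple of $n$ independent uniform indices.
> 2. Put $B$ independent uniform indices in $\mathcal L$.
> 3. Draw $m$ pools, descend in each, and add the results to $\mathcal L$.
> 4. Draw $B$ new pools. In round $i=1,\dots,\log_2(B/m)$, query each remaining pool $64i^2$ times. Keep the half of the pools with the largest mean squared responses.
> 5. Descend in the $m$ remaining pools, add the results to $\mathcal L$, and return $\mathcal L$.

The *adaptive projection estimator* is Algorithm 1 if $q\ge16k$. Otherwise it runs Algorithm 2, followed by Algorithm 1 on the blocks in $\mathcal L$ with budget $\lceil q/2\rceil$.

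**Theorem 3.** (Proof in Appendices A.4 and A.5) *There is an absolute constant $K$ such that the following hold for every decomposition and every $g$.*

*(a) If $q\ge4k$, Algorithm 1 satisfies*
$$L(\hat g)\le\|g\|^2-\big(1-2\sqrt{k/q}\big)\,\Phi_q(g).$$

*(b) If $q\ge1600\log_2k$, the adaptive projection estimator makes at most $q$ queries and satisfies*
$$L(\hat g)\le\|g\|^2-\frac{\Phi_q(g)}{1+K\sqrt{k/q}}.$$

**Remark.** Neither factor depends on $D$ or on the block dimensions. By (6), both bounds hold with the best tuned value of (2) in place of $\Phi_q$. The constants in (b) are large, and we have not tried to reduce them.

### 3.4 Incorporating data-dependent and non-orthogonal priors

In [1], a surrogate gradient $v$ is combined with a subspace $V$ that need not be orthogonal to it. Put $W=\operatorname{span}\{\mathbf P_Vv,\,v-\mathbf P_Vv\}$, and use the nonzero blocks among
$$\operatorname{span}\{v\},\qquad W\cap v^\perp,\qquad V\cap W^\perp,\qquad V^\perp\cap W^\perp .$$
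Any covariance in the linear span of $vv^\top$, $\mathbf P_V$ and $\mathbf I$ preserves $W$ and is scalar on the last two blocks. This includes both families of covariances tuned in [1]. Since $\dim W\le2$, Theorem 1 gives $G_{\mathbf C}\le\Phi_{q+2}\le(1+2/q)\Phi_q$. Algorithm 1 therefore attains a fraction $1-O(q^{-1/2})$ of the best such gain, with no separate step to estimate $\alpha$ or $\|\mathbf P_V\bar g\|$.

For the values $q=50$, $\dim V=7500$ and $D\approx270{,}000$ used in [1], Proposition 1 has $\kappa<1.004$. So no estimator can guarantee more than $1.004\,\Phi_{53}$, even if it is told $\alpha$, $\|\mathbf P_V\bar g\|$ and $\|g\|$.

Priors in general position can also be handled.

**Theorem 4.** (Proof in Appendix A.6) *There is an absolute $c>0$ with the following property. For any $\mathbf M_1,\dots,\mathbf M_k\in\mathcal M_q$, some estimator in $\mathcal G_q$ has gain at least $\rho\max_jg^\top\mathbf M_jg$ at every $g$, where one may take*
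$$\rho=c\min\{1,\sqrt{q/k}\}\ \text{ if }q\ge1600\log_2k,\qquad\rho=1-4(k/q)^{1/3}\ \text{ if }q\ge64k.$$
*In particular, for any covariances $\mathbf C_1,\dots,\mathbf C_k$, the gain $\rho\max_jG_{\mathbf C_j}(g)$ is attainable.*

## 4 Lower bounds and comparison

We compare methods by their guarantees and report no experiments. Say that an estimator has *ratio* $\rho$ if $G(\hat g;g)\ge\rho\,\Phi_q(g)$ for all $g$.

**Theorem 5.** (Proof in Appendix A.7) *Suppose that all $k\ge2$ blocks have dimension at least $q$. If an estimator in $\mathcal G_q$ has ratio $\rho$, then*
$$\rho\le\frac{1+1/q}{1+\frac1{20}\sqrt{k/(q+1)}}.$$
*For $q\ge1600$ this implies $\rho\le(1+\frac1{40}\sqrt{k/q})^{-1}$. If the directions are chosen non-adaptively, then $\rho\le2/\sqrt k+1/q$. For RGF with a fixed $\mathbf C$, and for any non-adaptive projection estimator, $\rho\le1/k$.*

**Table 1.** Ratios for blocks of dimension at least $q$, with $q\ge1600\log_2k$.

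| Method | Ratio |
|---|---|
| RGF with fixed $\mathbf C$ [1]; PRGF [3, 4] | at most $1/k$ |
| Any non-adaptive estimator | at most $2/\sqrt k+1/q$ |
| **Adaptive projection** | at least $1/(1+K\sqrt{k/q})$ |
| Any estimator | at most $1/(1+\frac1{40}\sqrt{k/q})$ |

The optimal ratio is thus $1-\Theta(\sqrt{k/q})$ for $q\ge k$, and $\Theta(\sqrt{q/k})$ for $q\le k$. In this setting $\Phi_q(g)=\max_jg^\top\mathbf M_jg$ with $\mathbf M_j=(q/d_j)\mathbf P_j$. Hence the order $\sqrt{q/k}$ in Theorem 4 is also optimal.

## 5 Conclusion

We optimized the loss of [1] over all estimators. With a known second moment, the optimum is a sum of eigenvalues. With $k$ orthogonal priors of unknown quality, the worst-case cost of adapting is a factor $1+\Theta(\sqrt{k/q})$. Two cases remain open: budgets below order $\log k$, and the second-order term for non-orthogonal priors, which we place between $\sqrt{k/q}$ and $(k/q)^{1/3}$.

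## A Proofs

When we bound the gain of an arbitrary estimator, we first apply (3) and then fix its random seed. All resulting bounds are uniform in the seed. By Gram–Schmidt and padding, any sequence of at most $p\le D$ queries can be simulated by exactly $p$ orthonormal queries. We use the following standard fact.

**Lemma 1.** *Let $z\sim\mathcal N(0,\mathbf I)$ and $\eta_i=e_i^\top z$, where $e_1,\dots,e_p$ are orthonormal and $e_i$ is a function of $\eta_1,\dots,\eta_{i-1}$. Put $\mathbf\Pi=\sum_ie_ie_i^\top$. Then $\eta\sim\mathcal N(0,\mathbf I_p)$, and given $\eta$, the law of $z$ is $\mathcal N(\sum_i\eta_ie_i,\mathbf I-\mathbf\Pi)$. For every fixed symmetric $\mathbf Q$,*
$$\mathbb E[(\mathbf\Pi z)^\top\mathbf Q\,\mathbf\Pi z]=\mathbb E\operatorname{Tr}(\mathbf Q\mathbf\Pi). \tag{A.1}$$

*Proof.* Suppose that, given $\eta_1,\dots,\eta_{i-1}$, the component of $z$ orthogonal to $e_1,\dots,e_{i-1}$ is standard Gaussian. Under this conditioning $e_i$ is fixed. So $\eta_i$ is standard normal and independent of the remaining component, which completes the induction. For (A.1), expand $\sum_{i,i'}\eta_i\eta_{i'}e_i^\top\mathbf Qe_{i'}$ and condition each term on the responses before its larger index. Only the diagonal terms survive. ∎

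### A.1 Proof of Theorem 1

(a) Let $\mu_i\in[0,1]$ be the eigenvalues of $\mathbf M$. Place consecutive half-open intervals of lengths $\mu_i$ in $[0,q)$, and draw $\zeta$ uniformly from $[0,1)$. Query the $i$-th orthonormal eigenvector if its interval meets $\zeta+\mathbb Z$. At most $q$ eigenvectors are queried, and the $i$-th is queried with probability $\mu_i$. The projector onto their span has mean $\mathbf M$, so (4) gives the claim.

(b) Let $c_i$ be the eigenvalues of $\mathbf C$. Those of $\mathbf M_{\mathbf C}$ are
$$\mu_i=\frac{qc_i}{1+(q-1)c_i}\le\min\{1,qc_i\},$$
so $\mathbf M_{\mathbf C}\in\mathcal M_q$. Put $h_i=(1-\frac1q)c_i^2+\frac1qc_i$. Then $c_i^2=\mu_ih_i$. In the eigenbasis, Cauchy–Schwarz gives
$$\Big(\sum_ic_ig_i^2\Big)^2\le\Big(\sum_i\mu_ig_i^2\Big)\Big(\sum_ih_ig_i^2\Big),$$
which is $G_{\mathbf C}(g)\le g^\top\mathbf M_{\mathbf C}\,g$.

If $q\ge2$, then $\mu_i<qc_i$ whenever $c_i>0$, so $\operatorname{Tr}\mathbf M_{\mathbf C}<q$. Now apply (a) to
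$$\mathbf M=\mathbf I-\frac{D-q}{D-\operatorname{Tr}\mathbf M_{\mathbf C}}(\mathbf I-\mathbf M_{\mathbf C})\in\mathcal M_q .\qquad∎$$

### A.2 Proof of Theorem 2

Projecting onto the top $q$ eigenvectors of $\mathbf\Sigma$ attains $\Lambda_q(\mathbf\Sigma)$ under every admissible $\nu$. We prove that no estimator does better.

Let $z\sim\mathcal N(0,\mathbf I)$, let $\log\omega$ be independent and uniform on $[-N,N]$, and put $g=\omega\mathbf\Sigma^{1/2}z$. Let $\nu$ be the law of $g$ after reweighting by $\|\mathbf\Sigma^{1/2}z\|^2$, which has mean one. Then $\mathbb E_\nu[\bar g\bar g^\top]=\mathbf\Sigma$. With $a=\mathbf\Sigma^{1/2}w$, inequality (3) gives
$$\mathbb E_\nu[G/\|g\|^2]\le\mathbb E(a^\top z)^2,$$
where the right side is unweighted.

Each query is a linear query on $\omega z$. We may therefore assume that the estimator observes $y=\omega\eta$, where $\eta_i=e_i^\top z$ for adaptive orthonormal $e_1,\dots,e_q$. Lemma 1 applies conditionally on $\omega$. The quantities $a$, $\mathbf\Pi$ and $\theta=\sum_iy_ie_i/\|y\|$ are bounded functions of $y$, and
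$$\mathbb E[zz^\top\mid\omega,\eta]=\|\eta\|^2\theta\theta^\top+\mathbf I-\mathbf\Pi. \tag{A.2}$$

We next show that $y$ carries almost no information about $\|\eta\|$. The variables $\omega$, $\|\eta\|$ and $\eta/\|\eta\|$ are independent. For measurable $|\varphi|\le1$, put $\psi(t)=\mathbb E\,\varphi(\omega t\eta/\|\eta\|)$. Shifting the uniform law of $\log\omega$ shows that $|\psi(t)-\psi(1)|\le|\log t|/N$. Since $\mathbb E\|\eta\|^2=q$,
$$\big|\mathbb E[(\|\eta\|^2-q)\varphi(y)]\big|\le\frac1N\,\mathbb E\big|(\|\eta\|^2-q)\log\|\eta\|\big|=O(1/N).$$
Set $\mathbf S=q\theta\theta^\top+\mathbf I-\mathbf\Pi$. By (A.2),
$$\mathbb E(a^\top z)^2=\mathbb E[a^\top\mathbf Sa]+O(1/N),\qquad\mathbb E\,\mathbf S=\mathbf I+O(1/N),$$
with constants depending only on $q$ and $D$.

Let $\tau$ be the $q$-th largest eigenvalue of $\mathbf\Sigma$, and let $\mathbf\Delta=(\mathbf\Sigma-\tau\mathbf I)_+$. Then $\mathbf\Sigma\preceq\tau\mathbf I+\mathbf\Delta$. Also $\lambda_{\max}(\mathbf S)=q$, because $\theta$ is a unit vector in the range of $\mathbf\Pi$. Hence
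$$a^\top\mathbf Sa\le\lambda_{\max}(\mathbf\Sigma^{1/2}\mathbf S\mathbf\Sigma^{1/2})=\lambda_{\max}(\mathbf S^{1/2}\mathbf\Sigma\mathbf S^{1/2})\le q\tau+\operatorname{Tr}(\mathbf\Delta\mathbf S).$$
Taking expectations and letting $N\to\infty$ gives the bound $q\tau+\operatorname{Tr}\mathbf\Delta=\Lambda_q(\mathbf\Sigma)$.

For the last assertion, sufficiency is Theorem 1(a). Conversely, $G\le\|g\|^2$ forces $\mathbf M\preceq\mathbf I$, and the case $\mathbf\Sigma=\mathbf I/D$ forces $\operatorname{Tr}\mathbf M\le q$. ∎

### A.3 Proof of Proposition 1

The claim is trivial if no block is large. Otherwise let $g_*$ be the component of $g_0$ outside the large blocks, and let $\mathbf\Sigma=\sum_{j\text{ large}}s_j\mathbf P_j$. Take $g=g_*+\mathbf\Sigma^{1/2}z$, where the components of $z$ in the large blocks are independent and uniform on spheres of radii $\sqrt{d_j}$.

Treat $w$ as one more query, so that there are $p=q+1$ directions $u_i$. Let $\mathbf\Pi$ project onto the span of the vectors $\mathbf\Sigma^{1/2}u_i$. Then $w^\top g=w^\top(g_*+\mathbf\Sigma^{1/2}\mathbf\Pi z)$, so
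$$(w^\top g)^2\le\|g_*\|^2+\tau\|\mathbf\Pi z\|^2,\qquad\tau=\max_{j\text{ large}}s_j.$$
If $z$ were standard Gaussian, Lemma 1 would give $\mathbb E\|\mathbf\Pi z\|^2\le p$.

To compare the two laws, record at each query $u_i$ one new orthonormal coordinate of $z$ in every large block. Choose it so that the recorded directions span $\mathbf P_ju_i$. The record determines $\mathbf\Pi z$. By induction and rotation invariance, the records of the blocks are independent, and each has the law of $p$ fixed coordinates.

Let $f_d$ be the $\chi^2_d$ density. In a block of dimension $d$, the density of the spherical record $\eta$ relative to the Gaussian record is
$$\frac{f_{d-p}(d-\|\eta\|^2)}{f_d(d)}\le\frac{f_{d-p}(d-p-2)}{f_d(d)}=\frac{\gamma((d-p-2)/2)}{\gamma(d/2)},\qquad\gamma(t)=\frac{t^te^{-t}}{\Gamma(t+1)}.$$
Binet's formula for $\log\Gamma$ shows that $\sqrt t\,\gamma(t)$ is increasing. The ratio is therefore at most $\sqrt{d/(d-p-2)}$.

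Multiplying over blocks gives $\mathbb E\|\mathbf\Pi z\|^2\le\kappa p$. So the average gain is at most $\|g_*\|^2+\kappa p\tau\le\kappa\,\Phi_{q+d_0+1}(g_0)$. Some $g$ has gain at most this average. ∎

### A.4 Proof of Theorem 3(a)

The argument does not need the blocks to span $\mathbb R^D$. If $\sum_jd_j\le q$, every block is exhausted and the gain is $\Phi_q$. Assume otherwise, so that exactly $q$ queries are made.

Let $\tau\ge0$ be the smallest index that a chosen block had at the moment it was chosen. At most $k(r+1)<q$ choices have infinite index, so $\tau$ is finite. With $N_j$ and $R_j$ denoting final values, put
$$\Psi=q\tau+\sum_j(R_j-N_j\tau)_+ .$$

*Step 1: the estimate captures most of $\Psi$.* Every block satisfies $R_j-N_j\tau\ge-(r+1)\tau$. This is clear if $N_j\le r+1$. Otherwise its index at its last selection was at least $\tau$, so $R_j\ge(N_j-1-r)\tau$. Since $\sum_jN_j=q$,
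$$\|\hat g\|^2=\sum_jR_j\ge\Psi-k(r+1)\tau\ge\Big(1-\frac{k(r+1)}q\Big)\Psi. \tag{A.3}$$

*Step 2: $\Psi$ bounds every allocation.* Let $R_j(t)$ be the sum of the first $t$ squared coordinates of $g$ in the basis of $V_j$, whether or not they were queried. Define
$$\underline s_j=\min\Big\{s_j,\ \min_{r<t\le d_j}\frac{R_j(t)}{t-r}\Big\}.$$
If $N_j<d_j$, block $j$ was available when a block of index $\tau$ was chosen, so $\underline s_j\le\tau$. If $N_j=d_j$, then $R_j=d_js_j\ge d_j\underline s_j$. In both cases $d_j(\underline s_j-\tau)_+\le(R_j-N_j\tau)_+$. Thus every allocation $(q_j)$ in (5) satisfies
$$\sum_jq_j\underline s_j\le q\tau+\sum_jd_j(\underline s_j-\tau)_+\le\Psi. \tag{A.4}$$

*Step 3: $\mathbb E\,\underline s_j\ge(1-1/r)s_j$.* Write $d=d_j$. Let $z\sim\mathcal N(0,\mathbf I_d)$, $Z_i=z_i^2$ and $X_i=dZ_i/\|z\|^2$. Then $\underline s_j$ has the law of $s_jY(X)$, where
$$Y(X)=\min\Big\{1,\ \min_{r<t\le d}\frac{X_1+\dots+X_t}{t-r}\Big\}.$$
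The function $Y$ is concave. Since $\|z\|$ is independent of $X$, we have $\mathbb E[Z\mid X]=X$. Jensen's inequality gives $\mathbb EY(X)\ge\mathbb EY(Z)$.

For $\delta\in(0,1)$,
$$\mathbb E\exp\Big(\delta-\frac{\delta Z_1}{1-\delta}\Big)=e^\delta\sqrt{\frac{1-\delta}{1+\delta}}\le1.$$
So $\exp\big(\delta t-\frac\delta{1-\delta}\sum_{i\le t}Z_i\big)$ is a nonnegative supermartingale starting at one. If $Y(Z)<1-\delta$, it exceeds $e^{\delta r}$ at some time. By the maximal inequality, this has probability at most $e^{-\delta r}$. Integrating over $\delta$ gives $\mathbb E[1-Y(Z)]\le1/r$.

Finally put $\varepsilon=\sqrt{k/q}=1/r$ and take an optimal allocation. By (4), (A.3), (A.4) and Step 3,
$$G\ge(1-\varepsilon-\varepsilon^2)(1-\varepsilon)\Phi_q=(1-2\varepsilon+\varepsilon^3)\Phi_q .\qquad∎$$

### A.5 Proof of Theorem 3(b)

If $q\ge16k$, use part (a) and the inequality $1-2\varepsilon\ge1/(1+4\varepsilon)$, valid for $\varepsilon\le1/4$.

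Now let $q<16k$. Then $k/B\ge100$ and $B>q/3200\ge\ell$, so
$$n\ge8,\qquad n^2\le k/B<4n^2,\qquad m\ge1,\qquad B/(2\ell)<m\le B/\ell .$$
Algorithm 2 returns at most $3B$ indices. Its number of queries is at most
$$8\ell m+\sum_{i\ge1}64i^2B2^{1-i}\le776B\le q/2.$$

**Lemma 2.** *Let $\pi_j=\Pr(j\in\mathcal L)$, $H=\sum_j\pi_js_j$ and $T=10^4nH/B$. Every $j$ with $s_j>T$ has $\pi_j\ge1/(32n)$.*

*Proof.* We may assume $\bar s=\frac1k\sum_js_j>0$. We use the inequality $1-(1-t)^N\ge Nt/2$, valid for $Nt\le1$.

*Descent samples in proportion to mass.* The sum of two squared responses on a tuple of mass $S$ is exponential with mean $2S$. A half of mass $S'$ therefore beats a half of mass $S''$ with probability $S'/(S'+S'')$. These probabilities telescope. In a pool of mass $S>0$, an entry holding index $j$ is selected with probability $s_j/S$.

*Lower bounds on $H$.* Line 2 gives $\pi_j\ge B/(2k)$. Hence $H\ge B\bar s/2$, and in particular $T\ge8n\bar s$.

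By Jensen's inequality, one descent in line 3 returns $j$ with probability at least $\frac nk\cdot\frac{s_j}{s_j+n\bar s}$. Since $mn\le k$ and $s^2/(s+T)\ge\min(s,T)^2/(2T)$,
$$H\ge\frac{mn}{2k}\sum_j\frac{s_j^2}{s_j+T}\ge\frac{mn\mu}{4T},\qquad\mu:=\frac1k\sum_j\min(s_j,T)^2. \tag{A.5}$$

*Few pools are heavy.* Call a pool heavy if its mass exceeds $T/4$. A heavy pool remains heavy after each $s_j$ is truncated at $T$. The truncated mass has mean at most $T/8$ and variance at most $n\mu$. Chebyshev's inequality and (A.5) give
$$\Pr(\text{heavy})\le\frac{64n\mu}{T^2}\le\frac{256H}{mT}=\frac{256B}{10^4mn}.$$
By Markov's inequality, the probability that $B-1$ pools include at least $m/2$ heavy ones is at most
$$\frac{512B^2}{10^4m^2n}\le\frac{2048\,\ell^2}{10^4\,2^\ell}<\frac14, \tag{A.6}$$
using $\ell^2/2^\ell\le9/8$.

*An index with $s_j>T$ survives.* Fix one of the $Bn$ positions drawn in line 4, and condition on its holding $j$. Call its pool the target. Consider three bad events:

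- The index $j$ occurs at another position. This has probability at most $Bn/k\le1/n\le1/8$.
- The other entries of the target have total mass above $s_j$. This has probability at most $n\bar s/T\le1/8$.
- At least $m/2$ other pools are heavy. By (A.6), this has probability at most $1/4$.

With probability at least $1/2$, none occurs. Fix such a collection of pools.

Suppose the target reaches round $i$, in which $B_i\ge2m$ pools remain. A pool of mass $S$ has a mean squared response, or score, with mean $S$ and variance $S^2/(32i^2)$. By Chebyshev's inequality, the target scores below $T/2$ with probability at most $1/(8i^2)$. A non-heavy pool scores at least $T/2$ with probability at most $1/(32i^2)$. So the probability that at least $B_i/4$ non-heavy pools do so is at most $1/(8i^2)$.

If neither failure occurs, fewer than $B_i/4+m/2\le B_i/2$ other pools score at least $T/2$, and the target is kept. It therefore survives all rounds with probability at least $1-\sum_i1/(4i^2)>1/2$. The final descent then returns $j$ with probability at least $1/2$.

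These success events are disjoint for different positions, because each requires $j$ to occur only once. Thus $\pi_j\ge Bn/(8k)\ge1/(32n)$. ∎

Let $\Phi_q^{\mathcal L}$ be the maximum (5) restricted to blocks in $\mathcal L$, and let $(q_j)$ be optimal for $\Phi_q$. Giving one query to each listed block shows that $\mathbb E\Phi_q^{\mathcal L}\ge H$. Restricting $(q_j)$ to $\mathcal L$ shows that $\mathbb E\Phi_q^{\mathcal L}\ge\sum_j\pi_jq_js_j$. Splitting the indices according to whether $s_j\le T$, Lemma 2 gives
$$\Phi_q\le qT+32n\sum_j\pi_jq_js_j\le\Big(\frac{10^4q}B+32\Big)\,n\;\mathbb E\Phi_q^{\mathcal L}.$$
Here $q/B<3200$ and $n\le\sqrt{3200k/q}$.

Since $\lceil q/2\rceil\ge16|\mathcal L|$, part (a) gives
$$\mathbb E[\|\hat g\|^2\mid\mathcal L]\ge\tfrac12\Phi^{\mathcal L}_{\lceil q/2\rceil}\ge\tfrac14\Phi_q^{\mathcal L}.$$
The output is a projection of $g$, so (4) yields $\Phi_q\le K\sqrt{k/q}\;G$ for an absolute constant $K$. ∎

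### A.6 Proof of Theorem 4

Put $s_j=g^\top\mathbf M_jg$ and $s^*=\max_js_j$. The direction $\sum_{j\in J}\mathbf M_j^{1/2}\xi_j$ has response $\mathcal N(0,S_J)$. Algorithm 2 and Lemma 2 use only this property, so they apply here.

*Selection with $p\ge4k$ queries.* Run the index rule of Algorithm 1 with budget $p$, independent $\mathcal N(0,s_j)$ responses, and no limit on $N_j$. Steps 1 and 2 of Appendix A.4 apply with no block exhausted. Step 3 applies directly to $Z$. Taking the allocation that gives all $p$ queries to a best index, we obtain
$$\mathbb E\sum_jN_js_j=\mathbb E\sum_jR_j\ge\big(1-2\sqrt{k/p}\big)\,p\,s^* .$$
The equality holds because each response from index $j$ has conditional mean square $s_j$. Choose $\hat\jmath=j$ with probability $N_j/p$. Then $\mathbb Es_{\hat\jmath}\ge(1-2\sqrt{k/p})s^*$.

*Estimation with $p'$ queries.* Apply Theorem 1(a) to $(p'/q)\mathbf M_{\hat\jmath}\in\mathcal M_{p'}$. By (4), the overall gain is $(p'/q)\,\mathbb Es_{\hat\jmath}$.

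If $q\ge64k$, put $\delta=(k/q)^{1/3}$, $p=\lceil\delta q\rceil$ and $p'=q-p$. The gain is at least $(1-\delta-1/q)(1-2\delta)s^*\ge(1-4\delta)s^*$. If $q\ge16k$, the choice $p=\lceil q/2\rceil$ and $p'=\lfloor q/2\rfloor$ gives a constant fraction of $s^*$.

If $q<16k$, first run Algorithm 2. When $s^*>T$, Lemma 2 gives $\mathbb E\max_{j\in\mathcal L}s_j\ge s^*/(32n)$. When $s^*\le T$,
$$\mathbb E\max_{j\in\mathcal L}s_j\ge\frac H{3B}\ge\frac{s^*}{3\cdot10^4\,n}.$$
Then select within $\mathcal L$ and estimate, using $p=p'=\lfloor q/4\rfloor\ge16|\mathcal L|$. The gain is at least $c\sqrt{q/k}\,s^*$.

The statement about covariances follows by taking $\mathbf M_j=\mathbf M_{\mathbf C_j}$. ∎

### A.7 Proof of Theorem 5

Treat $w$ as an additional query. We may then assume that there are $p=q+1\le D$ adaptive orthonormal queries whose span contains $w$. Let them be the columns of $\mathbf U$, and put $y=\mathbf U^\top g$ and $\mathbf A_j=\mathbf U^\top\mathbf P_j\mathbf U$. Then $\mathbf 0\preceq\mathbf A_j\preceq\mathbf I$ and $\sum_j\operatorname{Tr}\mathbf A_j=p$.

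Fix $h>0$. Under $\mathbb P_0$, let $g\sim\mathcal N(0,\mathbf I)$. Under $\mathbb P_j$, let $g\sim\mathcal N(0,\mathbf\Sigma_j)$ with $\mathbf\Sigma_j=\mathbf I+h\mathbf P_j$. Let $t_j$ be the total variation distance between the laws of $y$ under $\mathbb P_0$ and $\mathbb P_j$, and let $\bar t$ be the average of the $t_j$.

*Step 1: the gain under $\mathbb P_j$.* Write $g=\mathbf\Sigma_j^{1/2}z$, and let $\mathbf\Pi_j$ project onto the column span of $\mathbf\Sigma_j^{1/2}\mathbf U$. Then $w^\top g=w^\top\mathbf\Sigma_j^{1/2}\mathbf\Pi_jz$. By (A.1),
$$\mathbb E_j(w^\top g)^2\le\mathbb E_j\operatorname{Tr}(\mathbf\Sigma_j\mathbf\Pi_j)=p+h\,\mathbb E_jF_j,$$
where
$$F_j=\operatorname{Tr}(\mathbf P_j\mathbf\Pi_j)=(1+h)\operatorname{Tr}\big[\mathbf A_j(\mathbf I+h\mathbf A_j)^{-1}\big].$$
The variable $F_j$ is a function of $y$, and $0\le F_j\le\min\{p,(1+h)\operatorname{Tr}\mathbf A_j\}$. Therefore $\mathbb E_jF_j\le(1+h)\mathbb E_0\operatorname{Tr}\mathbf A_j+pt_j$. Averaging over $j$ gives
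$$\frac1k\sum_j\mathbb E_j(w^\top g)^2\le p(1+h\beta),\qquad\beta=\frac{1+h}k+\bar t. \tag{A.7}$$

*Step 2: the hypotheses are hard to distinguish.* By Lemma 1, the conditional law of each response given the past is the same as if the directions had been fixed in advance. Multiplying conditional densities gives the likelihood ratio of $y$:
$$\frac{d\mathbb P_j}{d\mathbb P_0}=\det(\mathbf I+h\mathbf A_j)^{-1/2}\exp\Big(\tfrac h2\,y^\top\mathbf A_j(\mathbf I+h\mathbf A_j)^{-1}y\Big).$$
This is at least $1-\frac h2\operatorname{Tr}\mathbf A_j$. Hence
$$t_j=\mathbb E_0\big(1-d\mathbb P_j/d\mathbb P_0\big)_+\le\tfrac h2\,\mathbb E_0\operatorname{Tr}\mathbf A_j.$$

Next, $\mathbf A_j(\mathbf I+h\mathbf A_j)^{-1}\succeq(1-h)\mathbf A_j$, and (A.1) gives $\mathbb E_0[y^\top\mathbf A_jy]=\mathbb E_0\operatorname{Tr}\mathbf A_j$. So the laws of $y$ satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac12\mathbb E_0\big[h\operatorname{Tr}\mathbf A_j-h(1-h)\,y^\top\mathbf A_jy\big]=\tfrac{h^2}2\,\mathbb E_0\operatorname{Tr}\mathbf A_j.$$
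Average both estimates over $j$, using Pinsker's and Jensen's inequalities for the second. This gives
$$\bar t\le\min\Big\{\frac{hp}{2k},\ \frac h2\sqrt{\frac pk}\Big\}.$$

*Step 3: choice of $h$.* Take $h=\frac14\sqrt{k/p}$. Since $k,p\ge2$,
$$\beta\le\tfrac12+\tfrac18+\tfrac18=\tfrac34,\qquad h\beta\le\tfrac18+\tfrac1{32}+\tfrac1{32}=\tfrac3{16}.$$
Because $d_j\ge q$, we have $\mathbb E_j\Phi_q(g)\ge q\,\mathbb E_js_j=q(1+h)$. Combining this with (3) and (A.7),
$$\rho\le\frac pq\cdot\frac{1+\min\{3h/4,\,3/16\}}{1+h}\le\frac{1+1/q}{1+h/5}.$$
This is the first claim. For $q\ge1600$ we have $1/q\le0.4\,(h/5)$, and therefore
$$\frac{1+h/5}{1+1/q}\ge1+\frac{0.6\,(h/5)}{1+1/q}\ge1+\frac1{40}\sqrt{k/q}.$$

*Non-adaptive estimators.* Let $\mathbf U$ contain only the $q$ original queries, which are now fixed given the seed. Define $F_j$ from this $\mathbf U$. Under $\mathbb P_j$, the conditional mean of $g$ given $y$ has expected squared norm $q+hF_j$. The conditional covariance is at most $(1+h)\mathbf I$. Thus
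$$\mathbb E_j(w^\top g)^2\le q+hF_j+1+h.$$
The average of the $F_j$ is at most $(1+h)q/k$, so $\rho\le\frac1{1+h}+\frac hk+\frac1q$. Take $h=\sqrt k$.

*Fixed covariances and projections.* By Theorem 1(b) or by (4), the gain is at most $g^\top\mathbf Mg$ for some fixed $\mathbf M\in\mathcal M_q$. Averaging over unit vectors in $V_j$ gives $\operatorname{Tr}(\mathbf M\mathbf P_j)/d_j\ge\rho q/d_j$. Multiplying by $d_j$ and summing over $j$ gives $\rho\le1/k$. ∎
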